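\documentclass{ifacconf}

\usepackage{amssymb,amsmath}
\usepackage{natbib}
\renewcommand\phi{\varphi}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}
\newcommand{\trn}{^{\rm\scriptscriptstyle T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Synchronization of the Worst Node in Large Undirected Networks with Nonlinearly Delayed Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks of $N$ identical nodes with heterogeneous nonlinear delayed diffusive couplings and nonnegative weights are studied. The question is what the inclusion of the nonzero Laplace spectrum in an interval $[a,b]$, $a<b$, guarantees for a single node. It is shown that a size-independent bound on the largest synchronization error holds on all such undirected graphs if and only if it holds on all directed graphs with degrees less than $b$. For small errors and a common, possibly time-varying, delay, the exact growth exponent in $N$ is found. If the modal equation is stable on $[a,b]$, then the worst-case amplification of disturbances at one node is $N^{\theta_*+o(1)}$. The number $\theta_*<1/2$ is determined by the position of the modal stability region relative to a family of convex sets lying between the segment $[a,b]$ and the disc $|\lambda-b|\le b$. For nonlinear nodes this result treats the mean field as a prescribed signal. The exponent is also found for random regular graphs. For neural mass populations with a common constant delay in $[0,T]$ it is given by a scalar equation, and it is positive in the upper half of the range of globally synchronizing gains.
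\end{abstract}

\end{frontmatter}

\section{Introduction}

Collective rhythms of coupled units are studied in neuroscience, physics and control, and the usual way to predict them is to look at the spectrum of the Laplace matrix. The master stability function of \cite{PEC98} reduces local synchronization to the stability of one modal equation at each eigenvalue. For linear nodes with sector-bounded couplings, \cite{PLO21} derived global conditions from the circle criterion, and \cite{PLO22} treated delayed couplings by means of the criterion of \cite{CHU95}. Both papers use populations described by the neural mass model (NMM) of \cite{JAN95} as the example. The graph enters their final conditions through its largest eigenvalue.

Such criteria estimate the Euclidean norm of the error of the whole network. If each of $N$ nodes is disturbed by $\eps$, an estimate of this kind bounds the error of a given node only by a multiple of $\eps\sqrt N$. It thus leaves open whether one population can leave the common motion while the mean square error is negligible. Sufficient conditions for size-independent bounds on the largest error are given by \cite{BES18}, by \cite{XIE21} for delayed networks, and by \cite{ARD26}. Large transients in spite of a stable spectrum are usually attributed to directed, non-normal coupling \citep{MUO21}. What the spectrum of an \emph{undirected} graph guarantees for its worst node does not seem to have been determined.

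This paper addresses the question for graphs with nonnegative weights and nonzero eigenvalues in $[a,b]$, $a<b$. Theorem~\ref{th1} shows that, as far as size-independent bounds are concerned, this information is worth no more than the degree bound $b$ on a directed graph. That theorem is global and allows a separate time-varying delay on each link. The main result, Theorem~\ref{th2}, assumes a common delay, small errors and modal stability on $[a,b]$, and regards the mean field of nonlinear nodes as prescribed. It gives the exact exponent $\theta_*$ such that disturbances of size $N^{-\theta}$ are harmless for $\theta>\theta_*$, while for $\theta<\theta_*$ they can displace a node by an amount independent of $N$. Theorem~\ref{th3} gives the corresponding exponent for random regular graphs, so the effect is not confined to specially built networks.

Several tools come from the $L_p$ theory of Markov operators. Estimating the $L_p$ numerical range link by link goes back to \cite{LIS95}, and the use of a spectral gap in $L_p$ estimates is found in \cite{CAT10}. The dependence of spectra on $p$ is classical for trees \citep{FIG83} and horn-shaped domains \citep{KUN02}, which are the prototypes of the graphs built below. For the $\ell_p$ theory of expanders see \cite{LUB16} and \cite{KAM19}. The new step is to identify the complex numbers compatible with both spectral bounds in $\ell_p$, and to realize them on finite graphs with the optimal growth exponent.

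Section~\ref{sec:prel} introduces the network, the error system and the NMM. Section~\ref{sec:main} contains the theorems, each preceded by its proof. Examples are computed in Sec.~\ref{sec:ex}, and Sec.~\ref{sec:concl} concludes.

{\bf Notation.} Transposition and complex conjugation are written as $\trn$ and $^*$, $j$ is the imaginary unit, $|\cdot|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $\mathbf 1$ is the vector of ones. The letter $c$ denotes positive constants that may change from line to line. They do not depend on $N$, and neither do the constants implied by $O(\cdot)$ and $\asymp$.

\section{Preliminaries}\label{sec:prel}
\subsection{Network and Its Laplace Matrix}
The network consists of the nodes $i=1,\dots,N$:
\begin{equation}\label{net}
\begin{aligned}
\dot x_i(t)&=f(t,x_i(t))+B\phi_i(\sigma_i(t))+w_i(t),\\
\sigma_i(t)&=\sum_{k=1}^N\gamma_{ik}C\trn(x_i-x_k)(t-\tau_{ik}(t)).
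\end{aligned}
\end{equation}
Here $x_i\in\mathbb R^n$, $\gamma_{ik}\ge0$, the delays are measurable with values in $[0,T]$, the disturbances $w_i$ are bounded and measurable, and the initial functions are continuous. The function $f$ is continuous and has bounded first and second derivatives in $x$. The nonlinearities are $\kappa$-Lipschitz, and
$$
|\phi_i(\sigma)-\mu_i\sigma|\le\kappa|\sigma|^2,\qquad \mu_0\le\mu_i\le1 .
$$
The data $f,B,C,T,\kappa$ and $\mu_0>0$ are fixed.

The slopes $\mu_i$ are included in the Laplace matrix:
$$
(Lv)_i=\mu_i\sum\nolimits_k\gamma_{ik}(v_i-v_k).
$$
Its diagonal entries are called degrees. Put $m_i=1/\mu_i$, $M=\sum m_i\le N/\mu_0$, and
$$
\|v\|_p^p=\sum m_i|v_i|^p,\qquad \Pi v=v-\frac{\sum m_iv_i}{M}\,\mathbf 1 ,
$$
with $\|v\|_\infty=\max|v_i|$. Since $m_i\ge1$, the norm $\|v\|_p$ is nonincreasing in $p$. Also $\|\Pi\|_p\le2$.

Fix $0\le a<b$. Denote by $\cG[a,b]$ the class of networks, of any size, whose graph is connected and undirected ($\gamma_{ik}=\gamma_{ki}$) and whose matrix $L$ has all nonzero eigenvalues in $[a,b]$. Such $L$ is self-adjoint for the weights $m_i$, and
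\begin{equation}\label{form}
a\|\Pi v\|_2^2\le\sum_{i<k}\gamma_{ik}|v_i-v_k|^2\le b\|\Pi v\|_2^2 .
\end{equation}
Taking $v$ supported at one node shows that all degrees are less than $b$. Hence $I-L/b$ is a stochastic matrix with invariant weights $m_i$, and Jensen's inequality gives
\begin{equation}\label{disc}
\|L-bI\|_p\le b,\qquad 1\le p\le\infty .
\end{equation}

\subsection{Synchronization}\label{sec:synch}
Let the network belong to $\cG[a,b]$ and let all delays equal one function $\tau(t)$. As in \cite{PAN17}, split the state into the mean field $x_s=M^{-1}\sum m_ix_i$ and the error $e=\Pi x$. Expanding \eqref{net} around $x_s$ gives the synchronization-error system (SES)
\begin{equation}\label{ses}
\dot e=A(t)e+HLe(t-\tau(t))+\Pi w+\Psi .
\end{equation}
The matrices $A(t)=\partial_xf(t,x_s(t))$ and $H=BC\trn$ act on the state of each node, while $L$ and $\Pi$ act on the node index. The term $\Psi$ is $\Pi$ applied to the Taylor remainders of $f$ and $B\phi_i$. With $\|e\|_{p,t}=\sup_{t'\le t}\|e(t')\|_p$, one has by \eqref{disc}
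\begin{equation}\label{rem}
\|\Psi\|_{p,t}\le c\|e\|_{2p,t}^2 .
\end{equation}

A pair $(x_s(\cdot),\tau(\cdot))$ is called a regime, and an arbitrary nonempty family $\cF$ of regimes is fixed. In \eqref{ses} the mean field is regarded as a given signal from this family. For linear nodes, such as those in \cite{PLO22}, it drops out of \eqref{ses}, and $\cF$ is just a family of delays. The SES is always started from $e=0$ on $[-T,0]$.

For $\lambda\in\mathbb C$ consider the modal equation
\begin{equation}\label{modal}
\dot\xi=A(t)\xi+\lambda H\xi(t-\tau(t))+u,\quad \xi|_{[-T,0]}=0 .
\end{equation}
The \emph{stability region} $\cS$ consists of those $\lambda$ for which there is a finite $\Gamma(\lambda)$ such that
$$
\sup_{t\le t_1}|\xi(t)|\le\Gamma(\lambda)\sup_{t\le t_1}|u(t)|
$$
for all $t_1$, all inputs $u$ and all regimes in $\cF$. A small change of $\lambda$ can be moved into $u$. Therefore $\cS$ is open and $\Gamma$ can be taken locally bounded on it.

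\subsection{Neural Mass Model}\label{sec:nmm}
In the NMM network of \cite{PLO22}, the state of a population consists of the derivative of the post-synaptic potential and the potential itself. It is the case of \eqref{net} with
\begin{gather*}
f=\begin{bmatrix}-2\alpha&-\alpha^2\\1&0\end{bmatrix}x,\quad
C=\begin{bmatrix}1\\0\end{bmatrix},\quad B=\frac{\alpha\beta g_{\max}}{4}\,C,\\
\phi_i(\sigma)=\frac{4g_i}{g_{\max}}\Bigl(\frac1{1+\exp(k_{0i}-\sigma)}-\frac1{1+\exp k_{0i}}\Bigr).
\end{gather*}
Here $\alpha,\beta>0$, the gains $g_i\le g_{\max}$ are positive and bounded away from zero, and the thresholds $k_{0i}$ are bounded. The slope $\mu_i$ equals one when $g_i=g_{\max}$ and $k_{0i}=0$.

\section{Main Result}\label{sec:main}
\subsection{Size-Independent Synchronization. General Case}
It is shown first that networks from $\cG[a,b]$ can imitate directed ones. Take a solution $x_1,\dots,x_{N_0}$ of \eqref{net} on $[0,t_1]$, where $N_0\ge2$, the weights need not be symmetric, and all degrees are less than $b$. Choose $d\in(a,b)$ greater than these degrees. Choose the loop weights $\gamma_{ii}\ge0$, which do not affect \eqref{net}, so that $\mu_i\sum_k\gamma_{ik}=d$.

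Build an undirected network with layers $l=0,\dots,K$. Layer $l$ contains $Q^l$ copies of each node $i$, with the same nonlinearity, disturbance and initial function. Join each copy of $i$ in layer $l$ to each copy of $k$ in layer $l+1$ by a link with weight $\gamma_{ik}Q^{-l-1}$ and delay $\tau_{ik}$. In layer $K$ join any two nodes, copies of $i$ and $k$, with weight $dm_im_k/(Q^KM)$, where $M$ refers to the original network. For these links and for $\tau_{ii}$ use any of the original delays.

Fix $K$ and let $Q\to\infty$. The total weight from a node to the preceding layer is $O(Q^{-1})$. The blocks of the new matrix $L$ between adjacent layers have norm $O(Q^{-1/2})$. Hence $\|L-d(I-P)\|_2\to0$, where $P$ is the orthogonal projector onto the indicator vector of layer $K$. All eigenvalues but one therefore tend to $d$, and the network belongs to $\cG[a,b]$ for large $Q$.

All copies of $i$ in layer $l$ have the same state $x_{il}$. By Gronwall's lemma, these states converge on $[0,t_1]$, as $Q\to\infty$, to the solution of a cascade. In the cascade, layer $K$ evolves on its own in a way that does not depend on $K$, and for $l<K$
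$$
\sigma_{il}(t)=\sum\nolimits_k\gamma_{ik}C\trn(x_{il}-x_{k,l+1})(t-\tau_{ik}(t)).
$$
For the cascade put $D_l(t)=\max_i\sup_{t'\le t}|x_{il}(t')-x_i(t')|$. The Lipschitz conditions give $D_l(t)\le c\int_0^t(D_l+D_{l+1})$. Hence $D_l(t)\le c\int_0^tD_{l+1}$ on $[0,t_1]$, with $c$ independent of $l$ and $K$. Thus $D_0(t_1)\le D_K(t_1)(ct_1)^K/K!\to0$. Choosing first $K$ and then $Q$ proves the following.

\begin{thm}\label{th1}
Let $0\le a<b$. On any finite time interval, every solution of a directed network \eqref{net} with degrees less than $b$ is approximated arbitrarily well by some nodes of a network from $\cG[a,b]$. The latter uses only the nonlinearities, disturbances, initial functions and delays of the former.

Consequently, let these data be chosen from fixed sets, separately for each node and link. Then a bound $\max_{i,k}|x_i(t)-x_k(t)|\le E(t)$ holds for all networks from $\cG[a,b]$ if and only if it holds for all directed networks with degrees less than $b$.
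\end{thm}

The ``if'' part holds because degrees in $\cG[a,b]$ are less than $b$. Note that $b/a$ may be arbitrarily close to one.

\subsection{Spectral Sets for the Worst Node}\label{sec:sets}
To find how fast the bounds deteriorate with $N$, the segment $[a,b]$ has to be replaced with larger sets.

A \emph{profile} consists of a number $d$ and finitely many triples $(\nu_l,h_l,\psi_l)$, possibly none. Here $\nu_l>0$, the numbers $h_l\ge0$ and $\psi_l/\pi$ are rational, and triples with both $h_l=0$ and $\psi_l\in2\pi\mathbb Z$ are excluded. The profile is \emph{admissible} if
\begin{subequations}\label{adm}
\begin{gather}
\sum\nolimits_l\nu_l\cosh h_l\le d,\label{adm1}\\
a\le d-\sum\nolimits_l\nu_l\cos(\omega h_l+r\psi_l)\le b\label{adm2}
\end{gather}
\end{subequations}
for all $\omega\in\mathbb R$ and $r\in\mathbb Z$. To a profile assign the function
$$
F(\zeta)=d-\sum\nolimits_l\nu_l\cosh(\zeta h_l+j\psi_l).
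$$
For $0<\theta\le1/2$ define
\begin{equation}\label{Sigma}
\Sigma(\theta)=\overline{\{F(1-2\theta):\ \text{the profile is admissible}\}} .
\end{equation}

Conditions \eqref{adm} are linear in $d$ and $\nu_l$, so $\Sigma(\theta)$ is convex. Profiles without triples show that it contains $[a,b]$. Averaging \eqref{adm2} over $\omega$ and $r$ gives $a\le d\le b$, and \eqref{adm1} gives
\begin{equation}\label{Fbound}
|F(\zeta)-d|\le d\quad\text{for}\quad|\Real\zeta|\le1 .
\end{equation}
Hence $\Sigma(\theta)$ lies in the disc $\cD=\{\lambda:|\lambda-b|\le b\}$. Since $F(0)\in[a,b]$, Cauchy's estimate for $F'$ shows that $\Sigma(\theta)$ shrinks to $\Sigma(1/2)=[a,b]$ as $\theta\to1/2$.

At the other end, take $d\in(a,b)$ and one triple with $\nu=d/\cosh h$. It is admissible for large $h$, and
$$
F(1)=d(1-\cos\psi-j\tanh h\sin\psi).
$$
Any interior point of $\cD$ is interior to a polygon with such vertices. By convexity it belongs to $\Sigma(\theta)$ for small $\theta>0$.

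\emph{Upper estimate.} Fix $p\in[2,\infty)$ and a network from $\cG[a,b]$. For nonzero $v\in\mathbb C^N$ put $Z=\|v\|_p^p$ and
$$
z=\frac1Z\sum m_i(Lv)_iv_i^*|v_i|^{p-2},\quad
\eta=\frac{(\sum m_i|v_i|^{p/2})^2}{MZ}.
$$
The aim is to show that
\begin{equation}\label{nr}
\dist(z,\Sigma(1/p))\le ab\,\eta/(b-a).
\end{equation}
By continuity one may assume that $v_i=\exp(2s_i/p+j\vartheta_i)$ with rational $s_i$ and $\vartheta_i/\pi$. To each link $\{i,k\}$ with $v_i\ne v_k$, labelled so that $s_k\ge s_i$, assign the triple
$$
\nu=2\gamma_{ik}\exp(s_i+s_k)/Z,\quad h=s_k-s_i,\quad\psi=\vartheta_i-\vartheta_k,
$$
and put $d=\sum\nu\cosh h$. The contribution of this link to $z$ is
\begin{multline*}
\frac{\gamma_{ik}}Z\Bigl[|v_i|^p\Bigl(1-\frac{v_k}{v_i}\Bigr)+|v_k|^p\Bigl(1-\frac{v_i}{v_k}\Bigr)\Bigr]\\
=\nu\bigl[\cosh h-\cosh((1-2/p)h+j\psi)\bigr].
\end{multline*}
Thus $z=F(1-2/p)$.

Now apply \eqref{form} to $u_i=\exp(s_i+j\omega s_i-jr\vartheta_i)$. This vector satisfies $(1-\eta)Z\le\|\Pi u\|_2^2\le Z$ and
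$$
\gamma_{ik}|u_i-u_k|^2=Z\nu[\cosh h-\cos(\omega h+r\psi)].
$$
So the profile satisfies \eqref{adm} with $a(1-\eta)$ in place of $a$. Take its convex combination with the profile $d=b$ without triples, giving the latter the weight $a\eta/(b-a+a\eta)$. The result is admissible. Since $|z-b|\le b$ by \eqref{disc} and H\"older's inequality, \eqref{nr} follows.

Let $v=\Pi v$ and $\dist(\lambda,\Sigma(1/p))\ge\delta_0>0$. If $ab\eta/(b-a)\le\delta_0/2$, then \eqref{nr} and H\"older's inequality give
$$
\|(L-\lambda)v\|_p\ge|z-\lambda|\,\|v\|_p\ge\delta_0\|v\|_p/2 .
$$
Otherwise $\eta$ is bounded below. In terms of the normalized norms $[v]_p=M^{-1/p}\|v\|_p$, which are nondecreasing in $p$, this means $[v]_p\le c[v]_{p/2}$. It follows that $[v]_p\le c[v]_2$, by monotonicity if $p\le4$ and by interpolating $[v]_{p/2}$ between $[v]_2$ and $[v]_p$ if $p>4$. Since $\dist(\lambda,[a,b])\ge\delta_0$,
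$$
\delta_0[v]_2\le[(L-\lambda)v]_2\le[(L-\lambda)v]_p .
$$
The two cases together prove the following lemma.

\begin{lem}\label{up}
For $2\le p<\infty$ and $\delta_0>0$ there is $c$ such that
\begin{equation}\label{res}
\|v\|_p\le c\|(L-\lambda)v\|_p
\end{equation}
for all networks from $\cG[a,b]$, all $v=\Pi v$ and all $\lambda$ with $\dist(\lambda,\Sigma(1/p))\ge\delta_0$.
\end{lem}

\emph{Lower estimate.} Let $\lambda\in\Sigma(\theta)\setminus[a,b]$, so that $\theta<1/2$, and let $0<\theta'<\theta$. The aim is to build graphs on which $\lambda$ is almost an eigenvalue in the maximum norm.

\emph{Step 1: choice of a profile.} Call a profile strict if all inequalities \eqref{adm} hold with some margin $\eps\in(0,b/2)$. Any admissible profile becomes strict after mixing in, with a small weight, the profile $d=(a+b)/2$ without triples. Hence there are strict profiles with $F_k(1-2\theta)\to\lambda$. By \eqref{Fbound} and Montel's theorem, a subsequence converges locally uniformly in $|\Real\zeta|<1$. The limit is not constant, because its value at zero lies in $[a,b]$. By Hurwitz's theorem there are a strict profile and a complex $\zeta$ such that
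$$
F(\zeta)=\lambda,\quad\Real\zeta=1-2\theta_1,\quad\theta'<\theta_1<1/2 .
$$
Fix them and the margin $\eps$.

Write $h_l=k_l\Delta$ and $\psi_l=2\pi r_l/J$ with $\Delta>0$ and integers $k_l,r_l,J$. Put $o_l=(k_l,r_l)$ and define the symmetric matrix $S$, indexed by $\mathbb Z\times\mathbb Z_J$, by
$$
(Su)(o)=\tfrac12\sum\nolimits_l\nu_l\,[u(o+o_l)+u(o-o_l)].
$$
It has nonnegative entries and zero diagonal. The Fourier symbol of $dI-S$ is the middle expression in \eqref{adm2}. So all finite principal submatrices of $dI-S$ have their spectra in $[a+\eps,b-\eps]$, and $d$ lies in this interval too.

\emph{Step 2: the graph.} Let all $\mu_i=1$ and fix $Q\ge\max\{1,d/\eps\}$. For each $o=(k,r)$ with level $0\le k\le K$ take a cluster of $N_o=\lceil Q\exp(2k\Delta)\rceil$ nodes. Join each node of cluster $o$ to each node of cluster $o'$ with weight $S_{oo'}/\sqrt{N_oN_{o'}}$. Call this graph the funnel. The degree of a node within the funnel is
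$$
\sum_{o'}S_{oo'}\sqrt{N_{o'}/N_o}\le(1+1/Q)\sum_l\nu_l\cosh h_l\le d .
$$

Given a large $N$, take the largest $K$ for which the funnel has at most $\eps N/b$ nodes. Then $\exp(2K\Delta)\asymp N$. The remaining nodes, more than half of all, form the reservoir. Complete the degree of each funnel node to $d$ by links of equal weight to all reservoir nodes. This gives each reservoir node the same degree, at most $d$. Therefore the reservoir nodes can be joined pairwise with one nonnegative weight so that all zero-sum vectors supported in the reservoir are eigenvectors of $L$ with eigenvalue $d$.

A vector orthogonal to these eigenvectors equals $u+\mathrm{const}\cdot\mathbf 1$ with $u$ supported in the funnel. The funnel block of $L$ is unitarily equivalent to the direct sum of a principal submatrix of $dI-S$ and a matrix $dI$. Hence
\begin{gather*}
(a+\eps)\|u\|_2^2\le u\trn Lu\le(b-\eps)\|u\|_2^2,\\
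(1-\eps/b)\|u\|_2^2\le\|\Pi u\|_2^2\le\|u\|_2^2
\end{gather*}
for real $u$. So the graph is connected and belongs to $\cG[a,b]$.

\emph{Step 3: the vector.} Put $v^0=0$ in the reservoir and
$$
v^0_i=N_o^{-1/2}\exp(\zeta k\Delta+2\pi jr/J)
$$
in cluster $o=(k,r)$. Then $|v_i^0|\asymp N_o^{-\theta_1}$. Summing geometric series gives $\|v^0\|_{1/\theta'}=O(1)$ and $\|v^0\|_1=O(N^{1-\theta_1})$.

Let $\bar k=\max k_l$. On the levels $\bar k\le k\le K-\bar k$ one has $(Lv^0)_i=F(\zeta)v_i^0=\lambda v^0_i$. Thus $(L-\lambda)v^0=\rho_1+\rho_2$, where $\rho_1$ is supported on the levels $k<\bar k$, and $\rho_2$ on the levels $k>K-\bar k$ and the reservoir. The first part has boundedly many bounded entries, so $\|\rho_1\|_2=O(1)$. The second satisfies $\|\rho_2\|_\infty=O(N^{-\theta_1})$, since in the reservoir its entries are at most $2d\|v^0\|_1/N$. Put
\begin{equation}\label{corr}
v^1=\Pi v^0-(L-\lambda)^{-1}\Pi\rho_1,
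\end{equation}
with the inverse taken on the range of $\Pi$. Then $(L-\lambda)v^1=\Pi\rho_2$. Since $\lambda\notin[a,b]$, the last term of \eqref{corr} is bounded in $\ell_2$ by some $c_0$, and so $\|v^1\|_{1/\theta'}=O(1)$.

That term cannot cancel $v^0$. Indeed, the $\ell_2$ norm of $v^0$ on level $k$ is $\sqrt J\exp((1-2\theta_1)k\Delta)$, which exceeds $c_0+2$ for some fixed $k$. The mean of $v^0$ tends to zero. So $v^1$ has norm at least one on this fixed finite set of nodes, and $\|v^1\|_\infty\ge c$. Normalizing $v^1$ gives the second lemma.

\begin{lem}\label{low}
Let $\lambda\in\Sigma(\theta)\setminus[a,b]$ and $0<\theta'<\theta$. For all large $N$ there are an $N$-node graph from $\cG[a,b]$, with $\mu_i=1$, and a vector $v=\Pi v$ such that
\begin{equation}\label{quasi}
\|v\|_\infty=1,\quad\|(L-\lambda)v\|_\infty\le N^{-\theta'},\quad\|v\|_{1/\theta'}\le c .
\end{equation}
\end{lem}

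\subsection{Worst-Node Exponent. General Case}\label{sec:exp}
Return to the SES \eqref{ses}. Suppose that $[a,b]\subset\cS$ and put
\begin{equation}\label{theta}
\theta_*=\sup\{\theta\in(0,1/2]:\ \Sigma(\theta)\not\subset\cS\},
\end{equation}
with $\sup\emptyset=0$. Since $\cS$ is open, $\theta_*<1/2$. By Subsec.~\ref{sec:sets}, $\theta_*>0$ if some interior point of $\cD$ is not in $\cS$.

\emph{Linear estimate.} Let $\theta_*<1/p\le1/2$. Choose $\delta_0>0$ such that the closed $\delta_0$-neighbourhood of $\Sigma(1/p)$ lies in $\cS$. The solution of \eqref{modal} is $\xi(t)=\int_0^tX_\lambda(t,t')u(t')dt'$, where the Cauchy matrix $X_\lambda$ is entire in $\lambda$. Testing its entries one at a time gives $\int_0^t|X_\lambda(t,t')|dt'\le n^2\Gamma(\lambda)$.

Diagonalizing $L$ on the range of $\Pi$ shows that the linear part of \eqref{ses} has the Cauchy matrix
$$
\frac1{2\pi j}\oint(\lambda-L)^{-1}\otimes X_\lambda(t,t')\,d\lambda,
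$$
where the contour bounds the chosen neighbourhood. By \eqref{res} and Minkowski's inequality, the response $\tilde e$ of the linear part to any input $\tilde w=\Pi\tilde w$ satisfies
\begin{equation}\label{lin}
\|\tilde e\|_{p,t}\le c\|\tilde w\|_{p,t}.
\end{equation}
The constant is the same for all networks, regimes and $t$. If $\cD\subset\cS$, then \eqref{lin} holds for $p=\infty$ as well: use a contour around $\cD$ and \eqref{disc} in place of \eqref{res}.

\emph{Harmless disturbances.} By \eqref{rem} and \eqref{lin}, the continuous function $y(t)=\|e\|_{p,t}$ satisfies $y(0)=0$ and
\begin{equation}\label{boot}
y\le c(\epsilon_0+y^2),\qquad \epsilon_0=N^{1/p}\sup_{i,t}|w_i(t)| .
\end{equation}
If $0<4c^2\epsilon_0<1$, then $y$ cannot reach the value $2c\epsilon_0$. Hence $\|e(t)\|_\infty\le2c\epsilon_0$ for all $t$.

\emph{Harmful disturbances.} Let $0<\theta<\theta_*$ and choose $\theta'$ with $\max\{\theta,\theta_*/2\}<\theta'<\theta_*$. By \eqref{theta} and Lemma~\ref{low}, there are $\lambda\notin\cS$ and, for all large $N$, a graph and a vector $v$ satisfying \eqref{quasi}. Since $\lambda\notin\cS$, for some regime and some $t_1$ equation \eqref{modal} has a solution with
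$$
\max_{t\le t_1}|\xi(t)|=1,\qquad|u(t)|\le N^{-\theta'} .
$$
For $\delta\in(0,1)$ put $e^0=4\delta\Real(v\otimes\xi)$. Replacing $v$ with $jv$ if necessary, one has $\|e^0\|_{\infty,t_1}\ge2\delta$. On $[0,t_1]$ the function $e^0$ solves the linear part of \eqref{ses} with
$$
w=4\delta\Real\bigl[v\otimes u+(\lambda-L)v\otimes H\xi(t-\tau(t))\bigr].
$$
Here $|w_i|\le cN^{-\theta'}\le N^{-\theta}$ for large $N$. Put $w=0$ after $t_1$.

Let $e$ solve the full system \eqref{ses} with this $w$, and put $p=\max\{2,1/(2\theta')\}$. Then $1/p>\theta_*$, so \eqref{lin} applies. Also $2p\ge1/\theta'$, so $\|e^0\|_{2p,t_1}\le c\delta$. The difference $e-e^0$ is the linear response to $\Psi$. Thus $y(t)=\|e-e^0\|_{p,t}$ satisfies $y\le c(\delta^2+y^2)$ on $[0,t_1]$. As in \eqref{boot}, $y\le2c\delta^2\le\delta$ for a small $\delta$ independent of $N$. Hence $\|e\|_{\infty,t_1}\ge\delta$.

Write $\|w\|=\sup_{i,t}|w_i(t)|$ and $\|e\|=\sup_{i,t}|e_i(t)|$. The main result has been proved.

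\begin{thm}\label{th2}
Consider the SES \eqref{ses} with a common delay, zero initial error and regimes from $\cF$. Let $0\le a<b$, $[a,b]\subset\cS$, and let $\theta_*$ be given by \eqref{Sigma} and \eqref{theta}. Then $\theta_*<1/2$, and the following hold.
\begin{enumerate}
\item For each $\theta\in(\theta_*,1/2]$ there are $c_1,c_2>0$ such that, for every $N$-node network from $\cG[a,b]$ and every regime,
$$
\|w\|\le c_1N^{-\theta}\ \Longrightarrow\ \|e\|\le c_2N^\theta\|w\| .
$$
\item For each $\theta\in(0,\theta_*)$ there is $\delta>0$ with the following property. For all large $N$ there are an $N$-node graph from $\cG[a,b]$, a regime and a disturbance such that
$$
\|w\|\le N^{-\theta},\qquad\|e\|\ge\delta,
$$
for every choice of the nonlinearities with $\mu_i=1$.
\item If the disc $|\lambda-b|\le b$ lies in $\cS$, then assertion (1) holds with $\theta=0$. If some point with $|\lambda-b|<b$ is not in $\cS$, then $\theta_*>0$.
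\end{enumerate}
\end{thm}

Assertion (1) tolerates link-dependent delays with $|\tau_{ik}(t)-\tau(t)|\le\tau_0$, where $\tau_0>0$ depends on $\theta$ but not on $N$. Indeed, the matrix $(|L_{ik}|)$ has $\ell_p$ norm at most $2b$, so the deviation adds to \eqref{ses} a term of norm at most $c\tau_0\|\dot e\|_{p,t}$. For small $\tau_0$ the equation gives $\|\dot e\|_{p,t}\le c(\|e\|_{p,t}+\|w\|_{p,t})$, and the term is absorbed in \eqref{boot}.

For nonlinear nodes, realizing assertion (2) in \eqref{net} requires an extra input, common to all nodes, that holds the mean field on $x_s$. This input is negligible if $x_s$ is a motion of an isolated node. In that case it equals minus the mean of the Taylor remainders, which is $O(\|e\|_{2,t}^2/N)$. For small $\delta$, \eqref{lin} with $p=2$ and the bound $\|e\|_4^2\le\|e\|_\infty\|e\|_2$ show that this is $O(\|w\|^2)$ on $[0,t_1]$.

\subsection{Worst-Node Exponent of Random Regular Graphs}
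Let the graph be a uniformly random simple $(q+1)$-regular graph, $q\ge2$, with adjacency matrix $\mathsf A$. Let all links have weight $\gamma>0$ and all $\mu_i=1$. Put
\begin{gather*}
\lambda(\zeta)=\gamma(q+1-2\sqrt q\cosh\zeta),\\
\cE(\theta)=\{\lambda(\zeta):\ 0\le\Real\zeta\le(1/2-\theta)\ln q\}.
\end{gather*}
These sets are filled ellipses around the segment $\cE(1/2)$. Suppose that $\cE(1/2)\subset\cS$, and define $\theta_q<1/2$ by \eqref{theta} with $\cE$ in place of $\Sigma$. Subsection~\ref{sec:exp} used only \eqref{res}, \eqref{quasi} and the boundedness of $\|L\|_p$. It therefore suffices to establish the first two with probability tending to one.

Put $Y=\mathsf A/(2\sqrt q)$. By the theorem of \cite{FRI08}, for each $\eps>0$ one has $\|Y\Pi\|_2\le\cosh\eps$ with probability tending to one. Then the Chebyshev polynomials of the second kind satisfy $\|U_k(Y)\Pi\|_2\le(k+1)\exp(k\eps)$.

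The matrix $q^{k/2}U_k(Y)$ counts non-backtracking walks of lengths $k,k-2,\dots$ \citep[Sec.~1.4]{DAV03}. It is nonnegative with row sums $1+q+\dots+q^k$, so $\|U_k(Y)\Pi\|_\infty\le4q^{k/2}$. The Riesz--Thorin theorem gives
$$
\|U_k(Y)\Pi\|_p\le4(k+1)\exp(k\eps)\,q^{k(1/2-1/p)} .
$$
Hence the expansion
$$
(L-\lambda(\zeta))^{-1}\Pi=\frac1{\gamma\sqrt q}\sum_{k\ge0}\exp(-(k+1)\zeta)\,U_k(Y)\Pi
$$
is uniformly bounded in $\ell_p$ for $\Real\zeta\ge(1/2-1/p)\ln q+2\eps$. This is \eqref{res} with $\cE(1/p)$ in place of $\Sigma(1/p)$.

Now let $0<\theta'<\theta_q$. The complement of $\cS$ is closed, so it contains a point $\lambda=\lambda(\zeta)$ with $\Real\zeta=(1/2-\theta_q)\ln q$. Define the radial eigenfunction of the tree by $V_0=1$, $(q+1)V_1=2\sqrt q\cosh\zeta$ and
$$
qV_{k+1}+V_{k-1}=2\sqrt q\,V_k\cosh\zeta .
$$
The characteristic roots are $\exp(\pm\zeta)/\sqrt q$, so $|V_k|\le cq^{-k\theta_q}$. Choose $\eps_1>0$ with $(1-\eps_1)\theta_q>\theta'$, and put $K=\lfloor(1-\eps_1)\log_qN\rfloor$. Let $v^0_i=V_k$ at the nodes at distance $k\le K$ from node 1, and $v_i^0=0$ elsewhere. Then $\|v^0\|_{1/\theta'}=O(1)$, and the mean of $v^0$ tends to zero.

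Write $(L-\lambda)v^0=\rho_1+\rho_2$, where $\rho_1$ is the part at distances $k<K$. Then $\|\rho_2\|_\infty=O(q^{-K\theta_q})=o(N^{-\theta'})$. The entries of $\rho_1$ at distance $k$ are $O(q^{-k\theta_q})$. They vanish unless the node has two neighbours at distance $k-1$ or a neighbour at distance $k$.

Expose the configuration model breadth-first from node 1. Each such node is an end of a link that, when exposed, leads to a node found earlier. Up to distance $k$ there are $O(q^k)$ exposures, and each does so with probability $O(q^k/N)$. The model gives a simple graph with probability bounded away from zero, and that graph is uniformly distributed \citep{BOL80}. Therefore
$$
\mathbb E\|\rho_1\|_p^p\le\frac cN\sum_{k<K}q^{(2-p\theta_q)k}\to0
$$
if $p\in[2,1/\theta_q)$ is close enough to $1/\theta_q$. For this $p$ one has $\lambda\notin\cE(1/p)$. By \eqref{res}, the last term of \eqref{corr} tends to zero in $\ell_p$ in probability. Thus $v^1_1\to1$, and the normalized vector $v^1$ satisfies \eqref{quasi}.

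\begin{thm}\label{th3}
Consider the SES \eqref{ses}, as in Theorem~\ref{th2}, on a random $(q+1)$-regular graph with weights $\gamma$ and slopes $\mu_i=1$. Let $\cE(1/2)\subset\cS$. For each fixed $\theta\in(\theta_q,1/2]$ the estimate in assertion (1), and for each fixed $\theta\in(0,\theta_q)$ the conclusion of assertion (2), holds for this graph with probability tending to one as $N\to\infty$.
\end{thm}

\subsection{Worst-Node Exponent of Neural Mass Model Populations}
Consider the network of Subsec.~\ref{sec:nmm}. Let $\cF$ consist of all constant delays $\tau\in[0,T]$, and put
$$
\lambda_c=8/(\beta g_{\max}).
$$
The characteristic equation of \eqref{modal} is
$$
(s+\alpha)^2=2\alpha s\,(\lambda/\lambda_c)\exp(-s\tau).
$$
For $\Real s\ge0$ one has $2\alpha|s|\le|s+\alpha|^2$. So there are no roots in this half-plane if $|\lambda|<\lambda_c$. The gain is uniform in $\tau\in[0,T]$ by compactness, because a small change of delay is a small perturbation, as noted after Theorem~\ref{th2}. For $\lambda=\lambda_c$ and $\tau=0$ the roots are $\pm j\alpha$. Thus
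\begin{equation}\label{Snmm}
\{|\lambda|<\lambda_c\}\subset\cS,\qquad\lambda_c\notin\cS .
\end{equation}

Let $a=0$. The next task is to find the point of $\Sigma(\theta)$ farthest from the origin. Put $\zeta=1-2\theta\in(0,1)$ and
\begin{equation}\label{R}
R(\theta)=\max_{h\ge0}\frac{\cosh h+\cosh((1-2\theta)h)}{\cosh h+1}.
\end{equation}
This function is continuous and decreases strictly from $2$ to $1$ on $(0,1/2)$. One triple with $\psi=\pi$, $\nu=b/(\cosh h+1)$ and $d=\nu\cosh h$ forms an admissible profile. Hence $[0,bR(\theta)]\subset\Sigma(\theta)$.

For the converse, it will be shown that
\begin{equation}\label{two}
|\cosh h-\cosh(\zeta h+j\psi)|\le R(\theta)(\cosh h-\cos\psi).
\end{equation}
This is clear for $h=0$. For $h>0$, the square of the left-hand side is
$$
[\cosh((1+\zeta)h)-\cos\psi]\,[\cosh((1-\zeta)h)-\cos\psi].
$$
So \eqref{two} reads $(1+a_+y)(1-a_-y)\le R(\theta)^2$, where
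\begin{gather*}
a_\pm=\pm[\cosh((1\pm\zeta)h)-\cosh h]>0,\\
y=(\cosh h-\cos\psi)^{-1}\ge y_0=(\cosh h+1)^{-1}.
\end{gather*}
At $y=y_0$ this holds by \eqref{R}. The parabola has its maximum at $y_1=(a_-^{-1}-a_+^{-1})/2$, so \eqref{two} holds whenever $y_1\le y_0$. The maximum equals
$$
\frac{(a_++a_-)^2}{4a_+a_-}=\Bigl(1-\frac{\tanh^2(\zeta h/2)}{\tanh^2h}\Bigr)^{-1},
$$
which increases with $h$. If $y_1>y_0$, increase $h$ until $y_1=y_0$. This is possible because $y_1/y_0\to1/2$ as $h\to\infty$. The maximum only grows and ends at a value not exceeding $R(\theta)^2$, which proves \eqref{two}.

By \eqref{adm1} and \eqref{two}, every admissible profile satisfies $|F(\zeta)|\le R(\theta)F(0)\le bR(\theta)$. In view of \eqref{Snmm}, $\Sigma(\theta)\subset\cS$ if and only if $bR(\theta)<\lambda_c$. Likewise, the point of $\cE(\theta)$ farthest from the origin is its right end, $\gamma(1+q^\theta)(1+q^{1-\theta})$. Theorems~\ref{th2} and~\ref{th3} now give the following.

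\begin{thm}\label{th4}
Consider NMM networks from $\cG[0,b]$, $b<\lambda_c$, with a common constant delay ranging over $[0,T]$.
\begin{enumerate}
\item If $b\le\lambda_c/2$, then $\theta_*=0$. For $b<\lambda_c/2$ the small-error bound does not depend on $N$.
\item If $\lambda_c/2<b<\lambda_c$, then $\theta_*$ is the unique root in $(0,1/2)$ of the equation $R(\theta)=\lambda_c/b$.
\end{enumerate}
For random $(q+1)$-regular graphs with $\mu_i=1$ and $\gamma(1+\sqrt q)^2<\lambda_c<2\gamma(q+1)$, the exponent $\theta_q$ is the root in $(0,1/2)$ of $\gamma(1+q^\theta)(1+q^{1-\theta})=\lambda_c$.
\end{thm}

\section{Examples}\label{sec:ex}
Take $\alpha=1$, $\beta=0.8$ and $g_{\max}=1$, which match the parameter ranges of \cite{PLO22}. Then $\lambda_c=10$. Since $|\phi_i(\sigma)|\le|\sigma|$, the small-gain theorem shows that every undisturbed network with $\mu_i=1$, $b<10$ and a common constant delay synchronizes globally. The worst-node exponent, however, varies over the whole interval $[0,1/2)$. Evaluating \eqref{R} gives, with $b$ rounded,
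\begin{center}
\begin{tabular}{c|ccccc}
$b$&$\le5$&$6.20$&$7.07$&$8.89$&$9.82$\\\hline
$\theta_*$&$0$&$0.05$&$0.1$&$0.25$&$0.4$
\end{tabular}
\end{center}
In particular, $R(1/4)=9/8$, so $\theta_*=1/4$ exactly at $b=80/9$. The random $17$-regular graph with $\gamma=10/27$ has the same exponent. In these networks, suitably arranged disturbances of size about $N^{-1/4}$ displace one population by a fixed amount. The gain condition $\lambda_{\max}<2/(\beta g_{\max})=2.5$ of \cite{PLO22} lies in the range where this cannot happen.

As a second example, take nodes coupled through all states without delay, so that $H=-I$. Then $X_\lambda(t,t')=\exp(-\lambda(t-t'))X_0(t,t')$, and $\cS$ is a half-plane $\Real\lambda>\chi$. Suppose that $0<\chi<a$, as for exponentially unstable or chaotic nodes that pass the spectral test. By assertion (3) of Theorem~\ref{th2}, $\theta_*>0$ however close $b/a$ is to one.

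The inequality $\cosh\zeta h\le1-\zeta^2+\zeta^2\cosh h$ for $\zeta\in[0,1]$, together with \eqref{adm}, gives $\Real F(\zeta)\ge(1-\zeta^2)a$. Hence
$$
0<\theta_*\le\tfrac12\bigl(1-\sqrt{1-\chi/a}\bigr).
$$
The upper bound is reached in the limit $b\to\infty$. To see this, take one triple with $\psi=0$, $\nu=a/(\cosh h-1)$ and $d=\nu\cosh h$, and let $h\to0$.

\section{Conclusion}\label{sec:concl}
The error of a single node was studied in undirected networks with nonnegative weights, for which only an interval $[a,b]$ containing the nonzero Laplace spectrum is known. Size-independent bounds on this class are the same as those on directed networks with degrees less than $b$. For small errors, a common delay and a prescribed mean field, the exact exponent of growth with the network size was obtained under modal stability on $[a,b]$. It depends on the stability region outside $[a,b]$, including its complex part, although no nonzero eigenvalue lies there. The exponent was also found for random regular graphs, and it was computed for NMM populations with a common constant delay.

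The disturbances considered are worst-case ones and are matched to the graph. For large errors with arbitrary sector-bounded couplings, and for widely differing link delays, the exact exponent remains open.

\end{document}
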